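# Contracts in the Loop: The Critical Dimension of Federated Learning with Gradient-Norm Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Connected and autonomous vehicles (CAVs) can train a common controller by federated learning (FL) only if they spend power on the uplink. The dynamic federated proximal (DFP) framework of Zeng et al. buys this power with a contract that favors CAVs with large local gradients. Since gradients depend on the current model, the contract closes a feedback loop. In this paper, the dynamics that this loop can generate are characterized. For strongly convex losses with condition number $\kappa$, and a smooth participation probability with elasticity $k$ in the gradient norm, large fleets are governed by the number

$$D=\frac{\big(k(\kappa-1)-4\big)_+^2}{8(k+2)(\kappa+1)}.$$

Every attractor of the large-fleet flow has dimension at most $D$. Conversely, for each integer $m<D$, every smooth flow on an $m$-dimensional ball is reproduced exactly by some choice of losses. For the stochastic DFP algorithm, $D=2$ is the sharp boundary between settling on all large fleets and cycling forever on some. Any menu with finitely many power levels, and more than one, has $D=\infty$. Finally, without a lower bound on the fleet size, every nonconstant contract can approximate arbitrary dynamics, even with isotropic quadratic losses.

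## I. Introduction

Connected and autonomous vehicles (CAVs) need controllers that work in traffic conditions which no single vehicle has recorded. Federated learning (FL) lets a fleet train such a controller through a base station (BS), but each upload costs energy and may be lost to fading. Zeng, Semiari, Chen, Saad, and Bennis [1] address these difficulties with the dynamic federated proximal (DFP) algorithm and a contract that pays CAVs of higher data quality to transmit at higher power.

Their measure of quality increases with the norm of the local gradient *at the current global model*. Hence, the model decides which CAVs are heard, and those CAVs decide the next model. We ask what this loop does when the contract stays in force throughout training.

### A. Motivation and Related Works

There are two main lines of work on unequal participation. In the first, participation does not depend on the model. Federated averaging then minimizes a reweighted loss, and the bias can be corrected [2], [3]. The incentive-aware algorithm in [4] updates a participation game during training, but the payoffs of that game do not involve the model.

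The second line allows model-dependent selection. The authors in [5] bound the error up to a nonvanishing bias term. The authors in [6] select the largest gradient and prove convergence under the assumption that it is aligned with the global gradient. These results do not say whether the iterates come to rest when alignment fails.

It is also known that a learning rule need not follow the gradient of any function. This was observed for clipped gradients in [7]. In [8], federated averaging is shown to circle when the losses are nonconvex and there are many local steps. In contrast, our losses are strongly convex and our step sizes tend to zero.

Our upper bounds use the convergence theorem of Smith [9], [10] and the dimension estimate of Douady and Oesterlé [11]. Our condition $D<1$ is Strang's condition for positivity of a symmetrized matrix product [12]. The idea of placing arbitrary dynamics on an attracting hypersurface goes back to Smale's work on competing species [13], and a universality theorem for learning in games appears in [14].

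### B. Contributions and Outcomes

The *main contribution* of this paper is a closed-form critical dimension $D$, with matching results on its two sides. No invariant set of the large-fleet flow has dimension above $D$ (Theorem 1), and all dynamics of integer dimension below $D$ occur (Theorem 2). We then transfer the threshold $D=2$ to DFP itself, including its local steps, gradient noise, and random normalization (Theorem 3). We also show that the large-fleet hypothesis cannot be dropped (Theorem 4). We know of no earlier sharp threshold for oscillation under model-dependent participation.

Section II sets up the closed loop, and Section III states the main results. Section IV turns them into a constraint on the contract. Section V solves an example, and Section VI concludes.

## II. System Model

### A. FL Model

A *fleet* consists of $N$ CAVs with data sizes $s_n>0$ and losses $f_n\in C^2(\mathbb R^d)$, $d\ge2$, such that

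$$\mu\mathbf I\preceq\nabla^2f_n\preceq L\mathbf I,\qquad \kappa=L/\mu>1.\tag{1}$$

We write $g_n=\nabla f_n$ and measure heterogeneity by $B=\min_w\max_n\|g_n(w)\|$.

In round $t$ of DFP, CAV $n$ starts from $w^{(n)}_{t,0}=w_t$ and performs $I$ steps

$$w^{(n)}_{t,i+1}=w^{(n)}_{t,i}-\eta_t\Big(\nabla f_n(w^{(n)}_{t,i},\xi)+\gamma_t\big(w^{(n)}_{t,i}-w_t\big)\Big).\tag{2}$$

The stochastic gradients are conditionally unbiased with variance at most $\sigma^2$. The coefficients $\gamma_t\ge0$ are bounded. The deterministic step sizes $\eta_t\in(0,1]$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

Let $\chi_n\in\{0,1\}$ indicate that the upload of CAV $n$ arrives in time. The BS sets

$$w_{t+1}=\frac{\sum_ns_n\chi_nw^{(n)}_{t,I}}{\sum_ns_n\chi_n},\tag{3}$$

and keeps $w_t$ if nothing arrives.

### B. Communication and Contract Model

Given the past, the indicators $\chi_n$ are independent of each other and of the training samples. Under Rayleigh fading, an upload at power $P$ succeeds with probability $e^{-a_n/P}$, where $a_n>0$ collects the path loss, interference, and deadline [1].

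The data quality in [1] is an increasing affine function of $\|g_n(w_t)\|^2$, and a feasible contract assigns more power to higher quality. We study a *standing* contract, in which $a_n$ and the map $P_n$ from gradient norm to power stay fixed across rounds. CAV $n$ then participates with probability

$$p_n\big(\|g_n(w_t)\|\big),\qquad p_n(r)=e^{-a_n/P_n(r)}.\tag{4}$$

We call any nondecreasing $p:[0,\infty)\to[0,1]$ a *rule*. Its *elasticity* is

$$k(p)=\inf\{k\ge0:\ p(r)r^{-k}\text{ is nonincreasing on }(0,\infty)\}\in[0,\infty].\tag{5}$$

A rule is *smooth* if it is $C^2$, is positive on $(0,\infty)$, and has $p'(0)=0$. In that case $k(p)=\sup_r rp'(r)/p(r)$. A rule with a jump at some $r>0$ has $k(p)=\infty$.

### C. Closed-Loop Dynamics

Abbreviate $p_n=p_n(\|g_n(w)\|)$ and, with $0/0=0$, define

$$V(w)=-\mathbb E\,\frac{\sum_ns_n\chi_ng_n}{\sum_ns_n\chi_n},\qquad F(w)=\sum_ns_np_ng_n,\qquad Z(w)=\sum_ns_np_n.\tag{6}$$

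To first order, the expected DFP step is $I\eta_tV(w_t)$. If $A$ denotes the random ratio in (6), then $ZV+F=\mathbb E[A(\sum_n s_n\chi_n-Z)]$. Therefore,

$$\|ZV+F\|\le\max_n\|g_n\|\,\Big(\sum_ns_n^2\Big)^{1/2}.\tag{7}$$

Thus $V\approx-F/Z$ when many CAVs of comparable size participate. After a change of time, this gives the *large-fleet flow*

$$\dot w=-F(w).\tag{8}$$

Replicating every CAV does not change the orbits of (8).

We say that DFP *settles* on a fleet if, from every initial model, the iterates are almost surely bounded and

$$\frac{\sum_{t<T}\eta_t\|V(w_t)\|}{\sum_{t<T}\eta_t}\to0 .$$

We say that DFP *cycles* on a fleet if there is a tube around a circle, with $\inf\|V\|>0$ on the tube, that has the following property. From an open set of initial models, with probability at least $1-C\sum_t\eta_t^2$, the iterates stay in the tube and wind around it infinitely often. Here $C$ does not depend on the step sizes, so smaller steps bring this bound closer to one.

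## III. Convergence of DFP under a Standing Contract

### A. The Critical Dimension

Define

$$D(k,\kappa)=\frac{\big(k(\kappa-1)-4\big)_+^2}{8(k+2)(\kappa+1)},\qquad D(\infty,\kappa)=\infty,\tag{9}$$

where $z_+=\max(z,0)$. Each CAV contributes to the Jacobian of $F$ a product of two matrices, one from the contract and one from its loss. The following lemma bounds the expansion that such a product can cause.

**Lemma 1.** *Fix $k\ge0$. Let $M=\mathbf I+kuu^T$ with $\|u\|=1$, and let $\mathbf I\preceq H\preceq\kappa\mathbf I$. For all orthonormal $e_1,\dots,e_m$,*

$$\sum_{j=1}^me_j^TMHe_j\ge m-D(k,\kappa).$$

*For $m=1$, equality is attained in $\mathbb R^2$. Moreover, $D$ is nondecreasing in $k$.*

*Proof:* See Appendix A. ∎

The deficit $D$ does not grow with $m$, because the contract acts only along the gradient. This leads to our upper bound.

**Theorem 1.** *Suppose that each CAV follows a smooth rule of elasticity at most $k$, and let $D=D(k,\kappa)$. For every fleet, the flow (8) has the following properties.*

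1. *Every compact invariant set has Hausdorff dimension at most $D$.*
2. *If $D<2$, every trajectory converges to an equilibrium.*
3. *If $D<1$, the equilibrium is unique.*

*Proof:* See Appendix B. ∎

The bound does not depend on the number of model parameters, the data sizes, or the heterogeneity. Next, we show that below this bound there is no restriction on the dynamics. Write $w=(x,y)\in\mathbb R^m\times\mathbb R$ and $F=(F^x,F^y)$.

**Theorem 2.** *Let $p$ be a smooth rule, let $m$ be an integer with $1\le m<D(k(p),\kappa)$, and let $X$ be any $C^2$ vector field on $\mathbb R^m$. There are $c,C>0$ such that, for every small $\rho>0$, some fleet of $4m$ CAVs of equal size, all following $p$, satisfies*

$$-F(x,0)=\big(\rho^2X(x/\rho),\,0\big),\qquad yF^y(x,y)\ge cy^2,\qquad \|F^x(x,y)-F^x(x,0)\|\le C\rho|y|\tag{10}$$

*whenever $\|(x,y)\|\le\rho$.*

*Proof:* See Appendix C. ∎

In other words, the hyperplane $y=0$ is invariant and locally attracting, and it carries an exact rescaled copy of $X$. This holds for every smooth rule with the given elasticity. The extra coordinate is needed, since (8) contracts full-dimensional volume.

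**Corollary 1.** *Let $p$ be smooth and $D=D(k(p),\kappa)$.*

1. *If $D>1$, some flow (8) has two stable equilibria.*
2. *If $D>2$, some flow (8) in $\mathbb R^3$ has an attracting periodic orbit. Periodic orbits also occur with quadratic losses.*
3. *If $D>3$, some flow (8) contains a copy of the Lorenz attractor.*

*Proof:* Apply Theorem 2 to $X(x)=x/4-x^3$, to a rescaled Lorenz field, and to

$$X_\circ(x)=\big(\tfrac14-\|x\|^2\big)x+x^\perp,\qquad x^\perp=(-x_2,x_1).$$

Quadratic losses are treated at the end of Appendix C. ∎

### B. Convergence of the Stochastic Algorithm

We now return to (2)–(4), with no mean-field approximation.

**Theorem 3.** *Let all CAVs follow a rule $p$, and let $D=D(k(p),\kappa)$.*

*(a) Suppose that $D<2$, that $p$ is smooth, and that $p(0)>0$. For every $\bar s\ge1$ there is $C=C(p,\mu,L,\bar s)$ such that DFP settles on every fleet with $\max_n s_n\le\bar s\min_n s_n$ and $N\ge C(1+B)$.*

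*(b) Suppose that $D>2$, with no regularity assumed of $p$. There are arbitrarily large fleets in $\mathbb R^3$, with equal data sizes and uniformly bounded $B$, on which DFP cycles.*

*Proof:* See Appendix D. ∎

Part (a) requires a fleet that is large relative to its heterogeneity. Without this requirement, the random denominator in (3) is a second source of arbitrary dynamics.

**Theorem 4.** *Let $p$ be a rule that is nonconstant on $(0,\infty)$, with $\sup p<1$. Let $X$ be a continuous vector field on a compact set $\mathcal C\subset\mathbb R^d$, and let $\varepsilon>0$. There are $b>0$ and a fleet following $p$ such that*

$$\sup_{\mathcal C}\|V/b-X\|\le\varepsilon .$$

*The losses have the form $\frac\mu2\|w-z_n\|^2$, and the data sizes agree up to a factor $1+\varepsilon$. In particular, DFP cycles on some such fleet in $\mathbb R^2$.*

*Proof:* See Appendix E. ∎

The condition $\sup p<1$ holds in (4) whenever the power is bounded. For these losses, $F$ is a subgradient of a convex function. Hence, the behavior in Theorem 4 is invisible to an analysis that replaces the expected ratio in (6) by a ratio of expectations.

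## IV. Consequences for Contract Design

Solving $D(k,\kappa)=m$ for $k$ gives

$$k_m(\kappa)=\frac4{\kappa-1}\left(1+\frac{\kappa+1}{\kappa-1}\Big(m+\sqrt{m(m+\kappa-1)}\Big)\right),\tag{11}$$

so $k_m(\kappa)\sim4\sqrt{m/\kappa}$ as $\kappa\to\infty$. Table I lists some values.

**Table I. Critical elasticities.**

| $\kappa$ | $k_1$ (uniqueness is lost) | $k_2$ (convergence is lost) | $k_3$ (all 3-dimensional flows occur) |
|---|---|---|---|
| 2 | 33.0 | 57.4 | 81.6 |
| 10 | 2.71 | 4.08 | 5.33 |
| 100 | 0.494 | 0.709 | 0.885 |

For the Rayleigh rule $p=e^{-a/P}$, the inequality $k(p)\le k$ reads

$$\frac1{P(r_1)}-\frac1{P(r_2)}\le\frac ka\ln\frac{r_2}{r_1}\qquad\text{for all }0<r_1<r_2.\tag{12}$$

**Corollary 2.** *If $p=e^{-a/P}$ is smooth, $P(0)>0$, and (12) holds for some $k<k_2(\kappa)$, then DFP settles on all large fleets in the sense of Theorem 3(a). If (12) fails for some $k>k_2(\kappa)$, then DFP cycles on arbitrarily large fleets. For a finite menu that assigns at least two different powers to positive gradient norms, cycling occurs for every $\kappa>1$.*

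*Proof:* Combine Theorem 3 with (11) and (12). Such a menu gives a rule with a jump, so $k(p)=\infty$. ∎

Incentive compatibility requires power to increase with quality, and Corollary 2 limits how fast it may increase. At $\kappa=100$, for example, doubling the gradient norm may raise the participation probability by a factor of only about $1.63$. Both discrete types and the exclusion of low-quality CAVs, as used in [1], violate this limit.

The proofs of Theorems 1 and 2 also cover decreasing weights with $rp'/p\ge-1$, with $D$ given by (14) below. For the smoothed per-sample clipping weight $p(r)=(1+r^2)^{-1/2}$, the extreme value $k=-1$ gives $D=(\kappa+3)^2/(8(\kappa+1))$. The clipped gradient flow therefore always converges if $\kappa<5+4\sqrt2$, and it can have an attracting cycle if $\kappa>5+4\sqrt2$.

## V. An Exactly Solvable Example

The copy of $X$ in Theorem 2 occupies a small ball. The following example shows that cycles can also be large and attract almost every initial model.

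Take $p(r)$ proportional to $r^2$ over the gradient norms that occur in an arbitrarily large ball about the origin. This makes participation proportional to the quality of [1] when $\sigma=0$. Let

$$f(x_1,x_2,y)=\tfrac12\|w\|^2+\tfrac12(x_1-6y)^2+2x_1+x_2+4y .$$

Its Hessian has eigenvalues $1,1,38$. The fleet consists of the ten images of $f$ under $y\mapsto-y$ and rotations of the $x$-plane by multiples of $2\pi/5$. By symmetry, the global loss is minimized at the origin.

Write $g=\nabla f$, with components $g^{(1)},g^{(2)},g^{(3)}$. We have

$$\partial_y\big(\|g\|^2g^{(3)}\big)=37\|g\|^2+74\big(g^{(3)}\big)^2-12g^{(1)}g^{(3)}\ge31\|g\|^2 .$$

Hence $\partial_yF^y\ge31Z$. Since $F^y$ is odd in $y$ and $Z$ is bounded away from zero, $y\to0$ exponentially.

On $y=0$, put $\zeta=x_1+\mathrm ix_2$. The planar part of $\|g\|^2g$ is

$$(21-40x_1+2x_2+40x_1^2+x_2^2)\big(2+\mathrm i+\tfrac32\zeta+\tfrac12\bar\zeta\big).$$

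Averaging over the five rotations keeps only the monomials $\zeta$ and $\zeta^2\bar\zeta$. After a constant rescaling of time, (8) becomes

$$\dot\zeta=\big(\tfrac{15}2+22\mathrm i\big)\zeta-\tfrac{285}8|\zeta|^2\zeta .\tag{13}$$

Off the plane there is an additional term $O(|\zeta||y|)$, because $F^x(0,y)=0$. Thus, every trajectory in the ball that starts off the $y$-axis approaches the cycle $|\zeta|^2=4/19$. Its radius is $0.46$, while the local minimizers lie at distance $2.82$ from the origin.

In particular, the flow spirals away from the optimal model and the global loss increases. The per-round decrease claimed in [1, Theorem 1] misses this because its derivation omits inner products between gradients of different CAVs. Our proofs use only the model of [1].

## VI. Conclusions

In this paper, we have identified the critical dimension of the loop formed by FL and a gradient-norm contract. It bounds every attractor of the large-fleet flow, all flows of smaller integer dimension occur, and its value 2 gives the sharp limit on the steepness of a contract.

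Some questions remain open. We have not treated the borderline cases $D=m$, nor decided whether chaos can occur for $2<D\le3$. Theorem 3(a) gives time-averaged convergence without a rate. As with other biased participation schemes, the rest points need not minimize the global loss.

## Appendix

### A. Proof of Lemma 1

We allow any $k\ge-1$ and define $D$ as the maximum of $1-e^TMHe$ over unit vectors $e,u$ and admissible $H$.

Put $v=Me$ and $H=\frac{\kappa+1}2\mathbf I+\frac{\kappa-1}2Q$, where $Q$ is symmetric and $\|Q\|\le1$. Then

$$e^TMHe=v^THe\ge\tfrac{\kappa+1}2\langle v,e\rangle-\tfrac{\kappa-1}2\|v\|.$$

Equality holds for a reflection $Q$ with $\|v\|Qe=-v$, and such a reflection exists already in $\mathbb R^2$.

Next, $\langle v,e\rangle=1+k\langle u,e\rangle^2$ and $\|v\|^2=1+k(k+2)\langle u,e\rangle^2$. So $z=\|v\|-1$ ranges over the interval between $0$ and $k$, and $\langle v,e\rangle=1+z(z+2)/(k+2)$. Substituting,

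$$D=\max_{z\text{ between }0\text{ and }k}\ \frac{z\,[\,k(\kappa-1)-4-(\kappa+1)z\,]}{2(k+2)}.\tag{14}$$

The unconstrained maximizer is $z^*=\frac{k(\kappa-1)-4}{2(\kappa+1)}$. For $k\ge0$ we have $z^*<k$, which gives (9).

As a maximum of affine functions of $k$, $D$ is convex. It is nonnegative and vanishes at $k=0$, so it is monotone on each side of $0$.

Finally, $\sum_je_j^TMHe_j$ depends only on the span of the $e_j$. Choose the basis so that $e_2,\dots,e_m\perp u$. Each of these terms equals $e_j^THe_j\ge1$, and the first term is at least $1-D$.

### B. Proof of Theorem 1

For a $C^1$ system $\dot w=-F(w)$, let $\Lambda_m(w)$ be the sum of the $m$ smallest eigenvalues of the symmetric part of the Jacobian $F'(w)$. Extend it to real $m\in[0,d]$ by linear interpolation, with $\Lambda_0=0$. We use two published results.

- *Dimension estimate* [9], [11]. If $\Lambda_m>0$ on a compact invariant set, that set has Hausdorff dimension at most $m$.
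- *Smith's theorem* [9], [10]. If the flow points strictly inward on the boundary of a closed ball and $\Lambda_2>0$ on the ball, every trajectory in the ball converges to an equilibrium.

Differentiating (6) gives

$$F'=\sum_ns_np_n(\mathbf I+k_nu_nu_n^T)\nabla^2f_n .$$

Here $u_n=g_n/\|g_n\|$, and $k_n\in[0,k]$ is the value of $rp_n'/p_n$ at $r=\|g_n\|$. If $g_n=0$, take $k_n=0$. Since $\Lambda_m$ is the minimum of $\sum_je_j^TF'e_j$ over orthonormal $m$-tuples, Lemma 1 gives

$$\Lambda_m(w)\ge\mu Z(w)(m-D)\tag{15}$$

for integer $m$. By interpolation, (15) holds for all $m\in[0,d]$.

If the losses have a common minimizer $w^*$, then $\langle w-w^*,F(w)\rangle>0$ for all $w\ne w^*$, and all three claims follow. Otherwise $Z>0$ everywhere. Translate so that $\max_n\|g_n(0)\|=B$. Then

$$\langle w,g_n(w)\rangle\ge\mu\|w\|^2-B\|w\|>0\qquad\text{for }\|w\|\ge R:=1+B/\mu.\tag{16}$$

So every trajectory enters the ball of radius $R$, and the flow points strictly inward on its boundary. Claims 1 and 2 now follow from (15) and the two cited results. If $D<1$, then $F$ is strictly monotone, which gives claim 3.

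### C. Proof of Theorem 2

Choose $r_0>0$ such that $k=r_0p'(r_0)/p(r_0)$ satisfies $D(k,\kappa)>m$. In particular, $p'(r_0)\ne0$. The proof uses only this inequality and the fact that $p$ is positive and $C^2$ near $r_0$.

*Step 1: A balanced pair of matrices.* By Lemma 1, there are a unit vector $u=(u_1,u_2)$ and an admissible $2\times2$ matrix $H_*$ such that $M=\mathbf I+kuu^T$ satisfies

$$e_1^TMH_*e_1=1-D(k,\kappa)<0,$$

where $e_1,e_2$ is the standard basis. We have $u_1u_2\ne0$, since otherwise $Me_1$ would be a nonnegative multiple of $e_1$.

For $\tau\in[0,1]$, put

$$H=(1-\tau)H_*+\tau\tfrac{\kappa+1}2\mathbf I,\qquad\lambda=(1-\tau)+\tau\tfrac{\kappa+1}2 .$$

The quantity $e_1^TMHe_1+(m-1)\lambda$ equals $m-D(k,\kappa)<0$ at $\tau=0$. At $\tau=1$ it equals $\frac{\kappa+1}2(m+ku_1^2)>0$. Fix $\tau\in(0,1)$ with

$$e_1^TMHe_1+(m-1)\lambda=0.\tag{17}$$

Then $\lambda$ and the eigenvalues of $H$ lie strictly between $1$ and $\kappa$. Also,

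$$e_2^TMHe_2=\operatorname{tr}(MH)+(m-1)\lambda\ge\operatorname{tr}M>0 .$$

*Step 2: A quadratic fleet with $m$ neutral directions.* For $j=1,\dots,m$, let

$$q_j(x,y)=r_0(u_1x_j+u_2y)+\frac\mu2\Big[(x_j,y)H(x_j,y)^T+\lambda\sum_{i\ne j}x_i^2\Big].$$

Let $F_0$ be the field of the $4m$ CAVs with unit sizes and losses $q_j(\pm x,\pm y)$. Summing over the signs gives $F_0(0)=0$ and cancels the off-diagonal blocks of $F_0'(0)$.

The Jacobian contributed by $q_j$ at the origin is $\mu p(r_0)MH$ on the $(x_j,y)$-plane and $\mu p(r_0)\lambda$ on every other axis. By (17),

$$F_0'(0)=\operatorname{diag}(0,\dots,0,2c),\qquad c=2m\mu p(r_0)\,e_2^TMHe_2>0 .$$

*Step 3: Steering through the participation probabilities.* Changing the $y$-component of a gradient changes the probability of that CAV while leaving the $x$-component of the gradient fixed. Let $e_y$ be the last basis vector. For small $x,v\in\mathbb R^m$, define

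$$\Psi(x,v)=F_0^x(x,0)+2\sum_j\Big[p\big(\|\nabla q_j(x,0)+v_je_y\|\big)-p\big(\|\nabla q_j(x,0)\|\big)\Big]\nabla_xq_j(x,0).$$

At the origin, $\Psi=0$ and $\partial_x\Psi=0$, while $\partial_v\Psi=2r_0p'(r_0)u_1u_2\mathbf I$ is invertible. The implicit function theorem gives a $C^2$ map $\Theta$ near the origin with

$$\Psi(x,\Theta(x,z))=z,\qquad\Theta(0,0)=0,\qquad\partial_x\Theta(0,0)=0 .$$

Set $v(x)=\Theta\big(x,-\rho^2X(x/\rho)\big)$. On $\|x\|\le2\rho$, the chain rule gives $v=O(\rho^2)$, $\nabla v=O(\rho)$, and $\nabla^2v=O(1)$.

*Step 4: The losses.* Let $\psi$ be a smooth cutoff that equals $1$ on the unit ball and is supported in the open ball of radius $2$. Put

$$h_j(x,y)=y\,v_j(x)\,\psi(w/\rho).$$

Then $\nabla h_j=O(\rho^2)$ and $\nabla^2h_j=O(\rho)$ on all of $\mathbb R^{m+1}$. Replace the two losses $q_j(x,\pm y)$ by $(q_j+h_j)(x,\pm y)$, and keep the two losses $q_j(-x,\pm y)$. The Hessian bounds in Step 1 were strict, so (1) holds for small $\rho$.

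The new fleet is symmetric under $y\mapsto-y$, so $F^y(x,0)=0$. For $\|x\|\le\rho$ we have $\nabla h_j(x,0)=v_j(x)e_y$. Hence

$$F^x(x,0)=\Psi(x,v(x))=-\rho^2X(x/\rho).$$

Finally, $F'=F_0'(0)+O(\rho)$ on the ball of radius $\rho$. Integrating in $y$ gives the two inequalities in (10).

*Quadratic losses in Corollary 1.* Take $m=2$ and $X(x)=\alpha x+x^\perp$ with $|\alpha|\le1$, and fix a small $\rho$. Replace $h_j$ by its quadratic Taylor polynomial $y\langle\nabla v_j(0),x\rangle$, which is affine in $\alpha$. This preserves (1), $F(0)=0$, and $F'(0)$.

The eigenvalues of $-F'(0)$ are $\rho(\alpha\pm\mathrm i)$ and one negative number. The Hopf theorem [15] gives nonconstant periodic orbits in a $C^2$ family when a simple pair of nonzero eigenvalues crosses the imaginary axis transversally and no other eigenvalue lies on that axis. It applies at $\alpha=0$.

### D. Proof of Theorem 3

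*1) One round of DFP.* Let $\mathbb E_t$ denote expectation given the past. Induction on $i$ in (2) gives

$$\mathbb E_t\|w^{(n)}_{t,i}-w_t\|^2=O\big(\eta_t^2(1+\|w_t\|^2)\big).$$

The same bound follows for $w_{t+1}-w_t$. Since $g_n$ is Lipschitz, we also get

$$\mathbb E_t\big[w^{(n)}_{t,I}-w_t\big]=-I\eta_tg_n(w_t)+O\big(\eta_t^2(1+\|w_t\|)\big).$$

The indicators are independent of the samples. So, for any $W\in C^2$ with bounded Hessian, Taylor's formula gives

$$\mathbb E_tW(w_{t+1})=W(w_t)+I\eta_t\langle\nabla W,V\rangle(w_t)+O\big(\eta_t^2(1+\|w_t\|^2)\big).\tag{18}$$

These constants may depend on the fleet and on $W$, but not on the step sizes.

*2) Part (a): the flow of $V$ converges.* Scale the sizes into $[1,\bar s]$ and translate as in (16). In this step, constants depend only on $p,\mu,L,\bar s$. We have $p(0)N\le Z\le\bar sN$ and

$$\tilde F:=-ZV=\sum_ns_n\omega_np_ng_n,\qquad\omega_n=Z\,\mathbb E\frac1{S_n},\qquad S_n=s_n+\sum_{l\ne n}s_l\chi_l .$$

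For $j\ne n$, let $S_{nj}=S_n-s_j\chi_j$. Both $S_n$ and $S_{nj}$ are at least $1$, have mean $Z+O(1)$, and have variance $O(N)$. By Hoeffding's inequality, they fall below $Z/2$ with probability exponentially small in $N$. Second-order Taylor expansion about $Z$ therefore gives

$$\mathbb E\frac1{S_n}=\frac1Z+O(N^{-2}),\qquad\mathbb E\frac1{S_{nj}(S_{nj}+s_j)}=\frac1{Z^2}+O(N^{-3}).$$

Regard $\omega_n$ as a polynomial in the probabilities. Then $\omega_n=1+O(1/N)$ and $\partial\omega_n/\partial p_n=O(1/N)$. For $j\ne n$, the leading terms cancel:

$$\frac{\partial\omega_n}{\partial p_j}=s_j\,\mathbb E\frac1{S_n}-Zs_j\,\mathbb E\frac1{S_{nj}(S_{nj}+s_j)}=O(N^{-2}).$$

The derivative $p'$ is bounded, because it is continuous and $p'(r)\le k(p)/r$. Hence $\|\nabla_w\omega_n\|=O(1/N)$.

On the ball of radius $R$ we have $\|g_n\|=O(1+B)$, and so $\|\tilde F'-F'\|=O(1+B)$. By (15), the quantity $\Lambda_2$ for $\tilde F$ is at least

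$$\mu p(0)N(2-D)-O(1+B).$$

This is positive when $N\ge C(1+B)$. By (16) and Smith's theorem, every trajectory of $ZV$ converges to an equilibrium. Since $Z$ lies between positive constants, the same holds for $V$.

*3) Part (a): the iterates.* We use the standard occupation-measure argument (see [16]). Let $W$ be a smooth nondecreasing function of $\|w\|^2$ that vanishes for $\|w\|\le R$ and equals $\|w\|^2$ minus a constant for large $w$. By (16), $\langle\nabla W,V\rangle\le0$. By (18),

$$\frac{1+W(w_t)}{\prod_{s<t}(1+C'\eta_s^2)}$$

is a nonnegative supermartingale for some $C'$. So the iterates are bounded almost surely and in $L^2$.

Let $\nu_T=\sum_{t<T}\eta_t\delta_{w_t}/\sum_{t<T}\eta_t$. Now take any compactly supported $W\in C^2$ and sum (18). The martingale part has summable variances, and the errors are summable. Thus $\int\langle\nabla W,V\rangle\,d\nu_T\to0$ almost surely.

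Apply this to a countable family that is $C^1$-dense on every ball. Almost surely, every weak limit point $\nu$ of $(\nu_T)$ then satisfies $\int\langle\nabla W,V\rangle\,d\nu=0$ for all $W\in C^1$. Let $\Phi_s$ be the flow of $V$. Using $W\circ\Phi_s$ as the test function shows that $\nu$ is invariant. By step 2 and dominated convergence,

$$\int\|V\|\,d\nu=\lim_{s\to\infty}\int\|V\circ\Phi_s\|\,d\nu=0 .$$

This proves (a).

*4) A criterion for cycling.* Write $w=(x,y)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $\vartheta$ be the polar angle of $x$. For $0<\delta<\varrho$, set

$$U=(\|x\|-\varrho)^2+\|y\|^2,\qquad\mathcal T=\{U\le\delta^2\}.$$

Say that a field $Y$, possibly discontinuous, *circulates* if

$$\sup_{\delta^2/4\le U\le\delta^2}\langle\nabla U,Y\rangle<0\qquad\text{and}\qquad\inf_{\mathcal T}\langle\nabla\vartheta,Y\rangle>0 .$$

This property survives small uniform perturbations on $\mathcal T$. It also survives multiplication by a function that is bounded below by a positive constant.

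We claim that DFP cycles if $V$ circulates. Let $W$ be a smooth nondecreasing function of $U$ that equals $0$ for $U\le\delta^2/4$ and $1$ for $U\ge\delta^2$. Start with $U(w_0)<\delta^2/4$, and let $\tau$ be the exit time from $\mathcal T$. By (18),

$$\mathbb P(\tau\le t)\le\mathbb E\,W(w_{t\wedge\tau})\le C\sum_s\eta_s^2 .$$

On $\{\tau=\infty\}$, we have $\sum_t\|w_{t+1}-w_t\|^2<\infty$ almost surely. Each increment of the angle is

$$\langle\nabla\vartheta(w_t),w_{t+1}-w_t\rangle+O(\|w_{t+1}-w_t\|^2).$$

By step 1, the accumulated angle differs from $I\sum_t\eta_t\langle\nabla\vartheta,V\rangle(w_t)$ by a convergent martingale and a summable error. It therefore tends to infinity, which proves the claim.

*5) Part (b): smoothing the rule.* Choose a finite $k'<k(p)$ and $\kappa'<\kappa$ with $D(k',\kappa')>2$. By (5), there are $0<r_1<r_2$ with $p(r_1)r_1^{-k'}<p(r_2)r_2^{-k'}$.

Let $\varphi$ be a smooth probability density supported in $[1,1+h]$, where $(1+h)\kappa'\le\kappa$. Put

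$$\hat p(r)=\int\beta\,p(\beta r)\varphi(\beta)\,d\beta .$$

This function is $C^\infty$ on $(0,\infty)$, and $p(r)\le\hat p(r)\le(1+h)p((1+h)r)$. For small $h$, the function $\hat p(r)r^{-k'}$ is therefore smaller at $r_1/(1+h)$ than at $r_2$. So $r_0\hat p'(r_0)>k'\hat p(r_0)$ at some $r_0>0$. Also $\hat p(r_0)>0$, since a nonnegative function has zero derivative at its zeros.

Apply Appendix C to $\hat p$, $\kappa'$, $m=2$, and $X_\circ$. We obtain losses $f_1,\dots,f_8$ and a field $\hat F$ satisfying (10). Take $\varrho=\rho/2$ and write $z=\|x\|-\varrho$. For $U\le\rho^2/16$, (10) gives

$$\tfrac12\langle\nabla U,-\hat F\rangle\le-\tfrac{3\rho}{16}z^2+C\rho|z||y|-cy^2,\qquad\langle\nabla\vartheta,-\hat F\rangle\ge\rho-4C|y| .$$

Choosing first $\rho$ and then $\delta$ small, we see that $-\hat F$ circulates.

*6) Part (b): the fleet.* Let $\beta_1,\dots,\beta_\ell\in[1,1+h]$ be the quantiles of $\varphi$ at levels $i/\ell$. Take $N=8\ell$ CAVs of unit size with losses $\beta_if_j$, all following the original rule $p$. These losses satisfy (1), and $B$ is bounded independently of $\ell$.

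Since $\beta\mapsto\beta p(\beta r)$ is monotone with values in $[0,1+h]$,

$$\Big|\frac1\ell\sum_i\beta_ip(\beta_ir)-\hat p(r)\Big|\le\frac{1+h}\ell\qquad\text{for all }r .$$

Thus $F/\ell\to\hat F$ uniformly on $\mathcal T$. By (7), $(Z/\ell)V\to-\hat F$ uniformly on $\mathcal T$. As $Z/\ell\le8$, the field $V$ circulates for all large $\ell$. Step 4 completes the proof.

### E. Proof of Theorem 4

We use two groups of CAVs. The first encodes $w$ in the random denominator of (3). The second converts that denominator into the desired update.

*Step 1: Approximating $X$ by participation probabilities.* Since $p$ is monotone and nonconstant, there is $r_*>0$ with $p(r)<p(r')$ whenever $r<r_*<r'$. For any $w\ne w'$, there is a center $z$ with

$$\mu\|w-z\|<r_*<\mu\|w'-z\| .$$

The function $\pi_z=p(\mu\|\cdot-z\|)$ then separates neighborhoods of $w$ and $w'$ by a positive gap.

Fix $\delta>0$. By compactness, there are $\delta'>0$ and a finite list $\Pi=(\pi_{z_j})_j$ such that $\|\Pi(w)-\Pi(w')\|\ge\delta'$ whenever $w,w'\in\mathcal C$ and $\|w-w'\|\ge\delta$. For each coordinate $i$, define the Lipschitz function

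$$Y_i(\pi)=\inf_{w'\in\mathcal C}\Big\{X_i(w')+\frac{2\|X\|_\infty}{\delta'}\|\pi-\Pi(w')\|\Big\}.$$

Then $|Y_i(\Pi(w))-X_i(w)|$ is at most the modulus of continuity of $X$ at $\delta$. Take $\delta$ small and approximate $Y$ by a polynomial on the unit cube. Repeating each center as often as the degree requires, we obtain centers $z_1,\dots,z_J$ and a polynomial map $Q$, affine in each variable, with

$$\sup_{\mathcal C}\|Q(\pi_{z_1},\dots,\pi_{z_J})-X\|\le\varepsilon/2 .$$

The first group has losses $\frac\mu2\|w-z_j\|^2$ and rational sizes in $(1,1+\varepsilon)$, chosen so that all subset sums are distinct. Denote these sums by $0=\theta_1<\dots<\theta_K$, where $K=2^J$. The received size $S=\sum_{j\le J}s_j\chi_j$ determines $\chi_1,\dots,\chi_J$. By independence,

$$Q(\pi_{z_1}(w),\dots,\pi_{z_J}(w))=\mathbb E\,Q(\chi_1,\dots,\chi_J)=\mathbb E\,G(S)$$

for a fixed map $G:\{\theta_1,\dots,\theta_K\}\to\mathbb R^d$.

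*Step 2: The aggregation weights span all functions of $S$.* Let $p_\infty=\sup p\in(0,1)$. Consider $K$ further CAVs with sizes $t_1,\dots,t_K$ and independent indicators $\chi'_n$ of mean $p_\infty$. Given $S=\theta$, the expected aggregation weight of the $n$th of them is

$$h_n(\theta;t)=p_\infty\,\mathbb E\frac{t_n}{\theta+t_n+\sum_{l\ne n}t_l\chi'_l}.$$

We claim that the rational function $t\mapsto\det[h_n(\theta_i;t)]$ is not identically zero.

Take $\bar t_n=K+n$. Any sum of two of these sizes exceeds $2K$, and $p_\infty<1$. So $h_n(\cdot\,;\bar t)$ has a pole at $-\bar t_n$ and no other $h_l$ does. The $K$ functions are therefore linearly independent. They are also analytic and positive at $0$, so their span has a basis

$$\phi_l(\theta)=\theta^{n_l}\big(1+O(\theta)\big),\qquad0=n_1<\dots<n_K .$$

As $\tau\to0$,

$$\det[\phi_l(\tau\theta_i)]=\tau^{\sum_ln_l}\big(\det[\theta_i^{n_l}]+O(\tau)\big).$$

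The last matrix has first row $(1,0,\dots,0)$. Its remaining minor is a generalized Vandermonde determinant with distinct positive nodes, which is nonzero by Descartes' rule of signs. Since $h_n(\tau\theta;\bar t)=h_n(\theta;\bar t/\tau)$, the claim follows.

We can therefore choose a rational $t\in(1,1+\varepsilon)^K$ at which the determinant is nonzero. Then there are vectors $v_n\in\mathbb R^d$ with

$$\sum_nh_n(\theta_i;t)\,v_n=G(\theta_i),\qquad i=1,\dots,K .$$

Perturb them so that all are nonzero and each equation holds within $\varepsilon/4$.

*Step 3: The second group.* Give these CAVs the losses $\frac\mu2\|w-bv_n/\mu\|^2$, and let $b\to\infty$. Uniformly on $\mathcal C$, their participation probabilities tend to $p_\infty$ and $-g_n/b\to v_n$. In the first group, $g_j/b\to0$. Hence

$$V/b\to\mathbb E\sum_nh_n(S;t)\,v_n$$

uniformly on $\mathcal C$, and this limit is within $3\varepsilon/4$ of $X$. Multiplying all sizes by a common denominator makes them integers and leaves $V$ unchanged.

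For the last assertion, take $X=X_\circ$ on the unit disk and apply step 4 of Appendix D.
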